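# Non-isotropic Mutation Can Speed Up the (1+1)-ES on the Sphere Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sphere function has no preferred direction, and earlier theory and experiments suggest that the directional shape of the mutation hardly matters on it. We ask whether giving up isotropy can make the (1+1)-ES faster when its start is uniformly random on a sphere around the optimum. We answer yes in two regimes, with probability tending to one as the dimension $n$ grows. First, consider a fixed step size and mutations of constant order of length, whose independent coordinates have a common bounded, even, compactly supported density. Under a mild support condition, we determine the exact exponent of the time to halve the approximation error. For the hypercube, and for all log-concave densities of this kind, rotating each mutation at random slows the algorithm down exponentially. Second, we give a mean-zero mutation distribution that, under a success rule with a tuned target rate, reduces the error by any fixed factor of at least two faster than every isotropic mutation with any step-size control. It exceeds Rechenberg's optimal progress rate $0.2025/n$ by a small constant factor.

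**Keywords:** Running time analysis · Continuous optimization · Evolution strategies · Isotropy

## 1 Introduction

Evolution strategies (ES) search a continuous space by adding random vectors to the current solution. Their running time analysis usually assumes that these vectors are *isotropic*, i.e., invariant in law under rotations. On the sphere function, this reduces the state to a distance and a step size. Without isotropy, the whole position of the parent matters.

Rechenberg [14] found the optimal progress rate $\kappa/n$ of the isotropic (1+1)-ES, where $\kappa\approx0.2025$. Jebalia et al. [10] proved optimal bounds in finite dimension. Jägersküpper [9] and Akimoto et al. [1] showed that the 1/5-rule needs time linear in $n$. Mirrored sampling exceeds $\kappa$, but it uses dependent mutations [2]. For a step size that does not shrink with $n$, Jiang et al. [11] proved lower bounds $\Omega(e^{cn})$ for Gaussian mutation and for uniform mutation inside a hypersphere. They pointed out that the hypercube falls outside the isotropic theory.

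Much less is known without isotropy. Huang et al. [8] gave a superpolynomial lower bound for the hypercube under restrictive assumptions. Rudolph [15] found that product distributions with finite fourth moments have asymptotically the Gaussian local convergence rate. De Nobel et al. [13] compared product distributions experimentally with isotropic ones having the same length distribution. They attributed the differences on the sphere to length rather than direction.

We ask whether anisotropy can be an *advantage*. To exclude prior knowledge, the start has a uniformly random direction, and only a scalar step size may be adapted. The first generation then depends only on the length of the mutation. Any advantage must come from selection steering the parent to positions that suit the mutation.

Our first result gives the exact exponent of the halving time for the fixed product mutations defined in Sect. 3 (Theorem 1). The second gives the exponent of their isotropic versions (Theorem 2). In the log-concave case, which includes the hypercube, the isotropic exponent is strictly larger. The difference is the capacity of a Gaussian channel minus the mutual information of a non-Gaussian input. In other cases the difference can be arbitrarily large (Corollary 1). Our third result is that, with an adaptive step size, independent mutations from one skewed distribution exceed the rate $\kappa$ at every fixed target precision $\varepsilon\le1/2$ (Theorem 4). To our knowledge, neither separation was known. All results hold with probability tending to one, and we make no claim about expected times.

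Section 2 fixes the setting. Sections 3 and 4 treat fixed and adaptive step sizes, and Sect. 5 lists what remains open.

## 2 Preliminaries

### 2.1 Problem

We minimize the Euclidean norm $|\xi|$ on $\mathbb R^n$. The start $\xi_0$ is uniform on the sphere of constant radius $R$. Equivalently, the start on this sphere is arbitrary and the mutation distribution is rotated at random once, before the run. Let
$$T_\varepsilon=\min\{t:|\xi_t|\le\varepsilon R\},\qquad T=T_{1/2}.$$
"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed.

### 2.2 (1+1)-ES and Success Rule

In generation $t$, the algorithm draws $m$ independently from a fixed distribution and forms $\xi'=\xi_t+\sigma_tm$. If $|\xi'|\le|\xi_t|$, the generation is a *success* and $\xi_{t+1}=\xi'$. Otherwise $\xi_{t+1}=\xi_t$.

In Sect. 3 the step size is constant. In Sect. 4 we use the generalized 1/5-rule (cf. [3]) with target $p$:
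$$\sigma_{t+1}=\sigma_t\exp\big(\beta(\mathbf 1_{\rm success}-p)/n\big).\tag{1}$$

### 2.3 Analysis Tools

We write $h$, $D$ and $I$ for differential entropy, relative entropy and mutual information, and $N(X)=e^{2h(X)}/(2\pi e)$ for entropy power. The variable $Z$ is standard normal and independent of all others. We use the following facts.

- **Gibbs' inequality** [7]. For bounded $F$, we have $-\ln E_Pe^{-F}\le D(P'\|P)+E_{P'}F$, with equality for $P'\propto e^{-F}P$.
- **Entropy power** [4]. We have $N(X)\le\operatorname{Var}X$, with equality only for Gaussian $X$. For independent $X$ and $Y$, we have $N(X+Y)\ge N(X)+N(Y)$.
- **Log-concave densities** [12]. If $X$ has an even log-concave density, then $N(X)\ge\frac6{\pi e}\operatorname{Var}X>\frac12\operatorname{Var}X$.

We also use Hoeffding's inequality, the Berry–Esseen theorem and Cramér's theorem.

## 3 Exponential Running Time with a Fixed Step Size

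Let $\mu$ be a bounded even probability density, independent of $n$, whose support is compact and meets $(-R,R)$. Let $a$ be the largest point of the support. *Product mutation* has $\sigma_t=1/\sqrt n$ and independent coordinates $m_i\sim\mu$. Uniform $\mu$ gives uniform mutation inside a hypercube.

For $\lambda\ge0$, let $M_\lambda$ have density $\mu_\lambda(m)\propto\mu(m)e^{-\lambda m^2/2}$, and put
$$u_\lambda=EM_\lambda^2,\qquad \Lambda_\lambda(x)=\ln\int e^{-\lambda(2xm+m^2)}\mu(m)\,dm.$$
The function $1/\lambda+u_\lambda$ decreases strictly from $\infty$ to a limit below $R^2$. Hence each $v\ge R^2/4$ determines a unique $\lambda_v$ with $1/\lambda_v+u_{\lambda_v}=4v$. Define $c_0=\sup_{\lambda\ge0}(-E\Lambda_\lambda(RZ))$ and, with $\lambda=\lambda_{R^2/4}$,
$$\begin{aligned}c_1&=D(\mu_\lambda\|\mu)+I(M_\lambda;\sqrt\lambda M_\lambda+Z),\\ c_{\rm iso}&=D(\mu_\lambda\|\mu)+\tfrac12\ln(1+\lambda u_\lambda).\end{aligned}$$

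Throughout this section we rescale the parent to $x=\sqrt n\,\xi$. A success is then the event $S:=|x+m|^2-|x|^2\le0$, whose probability we denote by $q(x)$.

### 3.1 Product Mutation

**Theorem 1.** For the (1+1)-ES with product mutation and a uniformly random start, $\frac1n\ln T\to\max\{c_0,c_1\}$ in probability.

We follow the *profile* $\nu_x=\frac1n\sum_i\delta_{x_i}$ from one success to the next. It starts out Gaussian, which accounts for $c_0$, and then approaches an equilibrium, which accounts for $c_1$. The preference of a walk for states with many acceptable neighbours is familiar from neutral evolution [16]. Our entropy argument is in the spirit of alternating minimization [5].

**The profile map.** Let $\nu$ be a law on $\mathbb R$ with second moment $v(\nu)\le R^2$. Put
$$\Lambda(\nu,\lambda)=\int\Lambda_\lambda\,d\nu,\qquad B(\nu)=\sup_{\lambda\ge0}\big(-\Lambda(\nu,\lambda)\big).$$
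Let $K_\lambda$ be the Markov kernel with density
$$K_\lambda(x,y)=\mu(y-x)e^{-\lambda(y^2-x^2)-\Lambda_\lambda(x)}.$$
By Gibbs' inequality, every pair $(x,m)$ with $x\sim\nu$ and $E(2xm+m^2)\le0$ satisfies
$$B(\nu)\le I(x;m)+D(\operatorname{law}(m)\|\mu).\tag{2}$$
Equality holds if $x+m\sim K_\lambda(x,\cdot)$ and $E(2xm+m^2)=0$.

Let $\gamma$ be the law of $RZ$. Draw $|m|$ from $\mu$ conditioned on $|m|<R$, independently of $x\sim\gamma$, and give $m$ the sign opposite to that of $x$. Since $2E|x|>R$, inequality (2) applies and gives
$$c_0=B(\gamma)\le\ln\big(2/\mu((-R,R))\big).\tag{3}$$

The function $\Lambda(\nu,\cdot)$ is strictly convex, with derivative $v(\nu)-v(\nu K_\lambda)$. This derivative is $-u_0$ at zero, and the second derivative is at most $(2aR+a^2)^2$. Thus any minimizer is at least $\lambda_-:=u_0/(2aR+a^2)^2$.

For $x\ge a$, the weight $e^{-\lambda(x+m)^2}$ of any $m>-a/2$ is at most $e^{-3\lambda ax/16}$ times that of any $m\in[-a,-3a/4]$. By symmetry, there are constants $b,C_0>0$ with
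$$K_\lambda\big(x,\{y:|y|>|x|-a/2\}\big)\le C_0e^{-b|x|}\qquad(|x|\ge a,\ \lambda\ge\lambda_-).\tag{4}$$
Put $V(x)=e^{b|x|/40}$ and $\theta=e^{-ab/80}$. Then (4) gives a constant $C_1$ with
$$K_\lambda V\le\theta V+C_1\qquad(\lambda\ge\lambda_-).\tag{5}$$

Fix $L>\max\{(C_1+1)/(1-\theta),\int V\,d\gamma\}$, and let
$$\mathcal S=\Big\{\nu:\ R^2/4\le v(\nu)\le R^2,\ \int V\,d\nu\le L\Big\},\qquad\mathcal O=\{\nu\in\mathcal S:B(\nu)<\infty\}.$$
The set $\mathcal S$ is weakly compact, and integrals of continuous functions of polynomial growth are continuous on it. Let $d$ be a metric for weak convergence. Neighbourhoods are taken relative to $\mathcal S$. As $B$ is lower semicontinuous, its sublevel sets are compact subsets of $\mathcal O$.

**Lemma 1.** The set $\mathcal O$ is open in $\mathcal S$. For $\nu\in\mathcal O$, the function $\Lambda(\nu,\cdot)$ has a unique minimizer $\lambda(\nu)$. The map $\Phi\nu=\nu K_{\lambda(\nu)}$ sends $\mathcal O$ into $\mathcal S$ and preserves $v$. Moreover, $\Phi$ is continuous on $\mathcal O$, and $\lambda(\cdot)$, $B$ and $h\circ\Phi$ are finite and continuous there.

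**Proof.** As $\lambda\to\infty$, the law $K_\lambda(x,\cdot)$ concentrates near at most two points. Since $\mu$ has no atoms,
$$\lambda\partial_\lambda\Lambda_\lambda(x)-\Lambda_\lambda(x)=D\big(K_\lambda(x,\cdot)\|K_0(x,\cdot)\big)\to\infty.$$
If $\partial_\lambda\Lambda(\nu,\lambda)\le0$ for all $\lambda$, Fatou's lemma therefore gives $B(\nu)=\infty$. So $\nu\in\mathcal O$ exactly when this derivative is positive somewhere, which is an open condition. Strict convexity gives existence, uniqueness and continuity of $\lambda(\nu)$, and hence continuity of $B$. The vanishing derivative gives $v(\Phi\nu)=v(\nu)$, and (5) gives $\Phi\nu\in\mathcal S$.

The map $(\lambda,x)\mapsto K_\lambda(x,\cdot)$ is bounded and continuous in $L^1$. Thus $\nu_j\to\nu$ in $\mathcal O$ implies $\Phi\nu_j\to\Phi\nu$ in total variation.

Let $r_j$ be the density of $\Phi\nu_j$ relative to the standard normal law. The corresponding density of $K_\lambda(x,\cdot)$ is at most $e^{C(1+x^2)}$ for bounded $\lambda$. By Jensen's inequality, $E[r_j(Z)\ln_+^2r_j(Z)]$ is bounded. So $r_j\ln r_j$ is uniformly integrable, and the relative entropies converge. The second moments also converge, and hence so do the entropies. ∎

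**Equilibria.** For $v\in[R^2/4,R^2]$ and $\lambda=\lambda_v$, consider the symmetric density
$$\Gamma_\lambda(x,y)\propto\mu(y-x)e^{-\lambda(x^2+y^2)}.$$
Under it, $w=(x+y)/2$ and $m=y-x$ are independent, $w$ is centred normal with variance $1/(4\lambda)$, and $m\sim\mu_\lambda$. The common marginal $\nu^v$ therefore has second moment $v$.

The conditional law of $y$ is $K_\lambda(x,\cdot)$. Hence $\nu^vK_\lambda=\nu^v$, and $\lambda$ minimizes $\Lambda(\nu^v,\cdot)$. By (5), $\nu^v\in\mathcal S$. Thus $\mathcal C=\{\nu^v\}$ is a compact curve of fixed points of $\Phi$ in $\mathcal O$.

Since $x=w-m/2$, equality in (2) gives $B(\nu^{R^2/4})=c_1$. Differentiating $B(\nu^v)=-E_{\Gamma_\lambda}\Lambda_\lambda(x)$ in $\lambda$ gives
$$\operatorname{Cov}\big(\Lambda_\lambda(w-m/2),\ 2w^2+m^2/2\big).$$
This is nonnegative. Indeed, $\Lambda_\lambda$ is even and convex, so its conditional means given $w$ and given $m$ are nondecreasing in $|w|$ and $|m|$, respectively. As $\lambda_v$ decreases in $v$,
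$$\max_{\mathcal C}B=B(\nu^{R^2/4})=c_1.\tag{6}$$

**Lemma 2.** Let $\Psi=B-h$. If $\nu\in\mathcal O$ has finite entropy, then $\Psi(\Phi\nu)\le\Psi(\nu)$. Equality holds only if $\nu\in\mathcal C$.

**Proof.** Let $\lambda=\lambda(\nu)$, and let $r$ and $r'$ be the densities of $\nu$ and $\nu'=\Phi\nu$. For $\lambda'\ge0$, put
$$\Gamma(x,y)=r(x)K_\lambda(x,y),\qquad\Gamma'(x,y)=r'(y)K_{\lambda'}(y,x).$$
Since $\mu$ is even and $E_\Gamma x^2=E_\Gamma y^2$,
$$0\le D(\Gamma\|\Gamma')=\Psi(\nu)+h(\nu')+\Lambda(\nu',\lambda').$$
Minimizing over $\lambda'$ proves the inequality.

In the case of equality, $\Gamma=\Gamma'$ for $\lambda'=\lambda(\nu')$. Put
$$F(x)=r(x)e^{(\lambda+\lambda')x^2-\Lambda_\lambda(x)},\qquad G(y)=r'(y)e^{(\lambda+\lambda')y^2-\Lambda_{\lambda'}(y)}.$$
Then $F=G(\cdot+m)$ almost everywhere, for almost all $m$ with $\mu(m)>0$. The periods of $G$ form a group, and this group contains an interval by Steinhaus' theorem. So $F$ and $G$ are constant, and $\Gamma\propto\mu(y-x)e^{-\lambda'x^2-\lambda y^2}$.

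The relative entropy of $\Gamma$ with respect to its transpose is $(\lambda-\lambda')E_\Gamma(x^2-y^2)=0$. Hence $\Gamma$ is symmetric, $\lambda=\lambda'$, and $\nu\in\mathcal C$. ∎

The law $\gamma$ has maximal entropy in $\mathcal S$. Lemma 2 therefore gives
$$B(\Phi^k\gamma)\le c_0\qquad(k\ge0).\tag{7}$$

**Lemma 3.** There is a compact neighbourhood $\mathcal N$ of $\mathcal C$ such that the orbits starting in $\mathcal N\cup\{\gamma\}$ stay in a compact subset of $\mathcal O$ and approach $\mathcal C$ uniformly.

**Proof.** Choose $\mathcal N$ with $\mathcal N\cup\Phi(\mathcal N)\subset\mathcal O$. By Lemma 1, $\Psi\circ\Phi$ is bounded on $\mathcal N\cup\{\gamma\}$. By Lemma 2 and $h\le h(\gamma)$, the function $B$ is bounded on $\bigcup_{k\ge1}\Phi^k(\mathcal N\cup\{\gamma\})$. The closure $\mathcal K$ of this union is thus a compact subset of $\mathcal O$ with $\Phi(\mathcal K)\subset\mathcal K$. Since $\Phi$ and $\Psi\circ\Phi$ are continuous on $\mathcal K$, compactness shows that $\Psi$ is continuous on $\Phi(\mathcal K)$.

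The compact sets $\Phi^k(\mathcal K)$ decrease to a set $\Omega$ with $\Phi(\Omega)=\Omega$. Consider a nonempty slice $\Omega_v=\{\omega\in\Omega:v(\omega)=v\}$, which $\Phi$ maps onto itself. Equality holds in Lemma 2 at a minimizer of $\Psi$ on $\Omega_v$, and also at a preimage of a maximizer. Both extrema therefore equal $\Psi(\nu^v)$. So equality holds throughout $\Omega_v$, and $\Omega\subset\mathcal C$. ∎

We now return to the algorithm.

**Lemma 4.** Fix $\eta>0$ and a compact set $\mathcal K'\subset\mathcal O$. The following hold for large $n$, uniformly over $x$ with $\nu_x\in\mathcal K'$.

1. $\Omega(n^{-1/2})e^{-nB(\nu_x)}\le\Pr(S\le-1)\le q(x)\le e^{-nB(\nu_x)}$.
2. Conditioned on success, with probability at least $1-n^{-3}$ the offspring $y$ satisfies $S\ge-\eta n$, $d(\nu_y,\Phi\nu_x)\le\eta$ and $\int V\,d\nu_y\le L$.

**Proof.** Let $\lambda=\lambda(\nu_x)$. Under $\tilde P$, draw the $y_i$ independently from $K_\lambda(x_i,\cdot)$. For every event $A$,
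$$\Pr(A)=e^{-nB(\nu_x)}\tilde E[e^{\lambda S};A].$$
Under $\tilde P$, the sum $S$ has mean zero. By compactness its variance is $\Theta(n)$, and the third absolute moments of its terms sum to $O(n)$. The Berry–Esseen theorem gives $\tilde P(-C\le S\le-1)\ge n^{-1/2}$ for a large constant $C$. This proves part 1.

It also shows that the law conditioned on success has density $O(\sqrt n)e^{\lambda S}\mathbf 1_{S\le0}$ relative to $\tilde P$. This settles the claim $S\ge-\eta n$. For the other two claims it suffices to bound the failure probability under $\tilde P$ by $O(n^{-9})$.

The claim on $d$ follows from Hoeffding's inequality for finitely many bounded test functions. For the last claim, (4) shows that all coordinates with $|x_i|>(10/b)\ln n$ satisfy $V(y_i)\le\theta V(x_i)$, except with probability $O(n^{-9})$. The other coordinates have $V(y_i)=O(n^{1/4})$. By Hoeffding's inequality, their sum exceeds its mean by $n$ with probability $e^{-\Omega(\sqrt n)}$. Outside these events, (5) gives $\int V\,d\nu_y\le\theta L+C_1+1\le L$. ∎

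**Proof of Theorem 1.** Let $X_j$ be the parent after $j$ successes, and let $\nu_j$ be its profile. Let $J$ be the first $j$ with $v(\nu_j)\le R^2/4$. Writing $X_0$ as a normalized Gaussian vector shows that $\nu_0\to\gamma$ in probability and that $\nu_0\in\mathcal S$ w.h.p.

Let $\mathcal K'\subset\mathcal O$ be a compact neighbourhood of the compact set in Lemma 3. Fix a small $\delta>0$. By Lemma 3 and continuity of $\Phi$, there is $\alpha\in(0,\delta)$ such that the $2\alpha$-neighbourhood of $\mathcal C$ lies in $\mathcal N$, and all orbits from it stay within $\delta$ of $\mathcal C$. Choose $k$ such that $\Phi^k(\mathcal N\cup\{\gamma\})$ lies within $\alpha$ of $\mathcal C$.

By uniform continuity, choose $\eta<\min\{\delta,R^2/(2k)\}$ with the following property. If an orbit from $\mathcal N\cup\{\gamma\}$ is perturbed within $\mathcal S$ by at most $\eta$ at the start and at each step, it stays for $k$ steps in $\mathcal K'$ and within $\alpha$ of the true orbit.

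Now apply Lemma 4(2) inductively to blocks of $k$ successes, with a union bound over the first $n^2$ successes. W.h.p., all $j<\min\{J,n^2\}$ satisfy $\nu_j\in\mathcal K'$ and
$$d(\nu_j,\Phi^j\gamma)\le\delta\quad(j\le k),\qquad d(\nu_j,\mathcal C)\le2\delta\quad(j\ge k),$$
and each of these successes lowers $v$ by at most $\eta$.

By Lemma 4(1), each success lowers $|x|^2$ by at least one with conditional probability $\Omega(n^{-1/2})$. Hence w.h.p. $k<J<n^2$, and $v(\nu_{J-1})\le R^2/4+\eta$. As $\delta$ is arbitrary, (6), (7) and Lemma 4(1) give
$$\frac1n\ln\max_{j<J}\frac1{q(X_j)}\to\max\{c_0,c_1\}$$
in probability. The lower bound here comes from $j=0$ and $j=J-1$.

Given the $X_j$, the time $T$ is a sum of $J$ independent geometric variables with means $1/q(X_j)$. So w.h.p. it lies between $n^{-1}$ and $n^3$ times the largest mean. ∎

### 3.2 Randomly Rotated Mutation

The *isotropic version* of product mutation applies a fresh uniformly random rotation to each mutation. The distribution of the length is unchanged.

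**Theorem 2.** For the (1+1)-ES with the isotropic version of product mutation, $\frac1n\ln T\to c_{\rm iso}$ in probability.

**Proof.** We have $S=\ell^2-2|x|\ell U$, where $\ell=|m|$ and $U$ is independent of $\ell$ with density proportional to $(1-t^2)^{(n-3)/2}$ on $[-1,1]$. Let $\mathcal J$ be the Cramér rate function of $m_1^2$. The pair $(\ell^2/n,U)$ satisfies a large deviation principle with rate $\mathcal J(u)-\frac12\ln(1-t^2)$. For $|x|^2=nv$, the success event therefore has rate
$$A(v)=\min_{u<4v}\Big\{\mathcal J(u)-\tfrac12\ln\big(1-\tfrac u{4v}\big)\Big\}.$$
The expression in braces is convex. Also, $\mathcal J(u_\lambda)=D(\mu_\lambda\|\mu)$ and $\mathcal J'(u_\lambda)=-\lambda/2$. So the minimum is attained at $u_{\lambda_v}$. Thus $A$ is continuous and $A(R^2/4)=c_{\rm iso}$.

For each $\delta>0$, the large deviation lower bound gives $\eta>0$ with $\Pr(S<-\eta n)\ge e^{-n(c_{\rm iso}+\delta)}$ at $v=R^2/4$. This probability increases with $v$, and $\lceil R^2/\eta\rceil$ such steps suffice. This proves the upper bound.

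For the lower bound, fix a small $\eta>0$. For $t,t'\ge0$ we have $1-(t+t')^2\le(1-t^2)(1-t'^2)$. Since $|x|\ell\le Ran$, it follows that
$$\Pr(S<-\eta n)\le e^{-\Omega(n)}\Pr(S<-\eta n/2).$$
A run has at most $2R^2/\eta$ steps of the second kind, so w.h.p. it has none of the first kind. It then visits a point with $R^2/4<v\le R^2/4+\eta$. There the success probability is at most $e^{-nA(R^2/4+\eta)+o(n)}$. Letting $\eta\to0$ finishes the proof. ∎

**Corollary 1.** Consider product mutation with a uniformly random start.

1. If $\mu$ is log-concave, then $c_0<c_1<c_{\rm iso}$. In particular, for every $a$ and $R$, hypercube mutation has exponent $c_1$ and is w.h.p. exponentially faster than its isotropic version.
2. For every constant $C$ there is a $\mu$ for which w.h.p. $T\le2.01^n$, while its isotropic version w.h.p. has $T\ge C^n$.

**Proof.** Write $\lambda=\lambda_{R^2/4}$, $M=M_\lambda$, $u=u_\lambda$ and $N=N(M)$, so that $R^2=u+1/\lambda$.

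For part 1, the variable $\sqrt\lambda M+Z$ is not Gaussian, so $c_1<c_{\rm iso}$. Since $\mu_\lambda$ is even and log-concave, $N>u/2$. Write $M=\psi(G)$, with $\psi$ increasing and $G$ standard normal. Integration by parts and Jensen's inequality give
$$E[GM]=E\psi'(G)\ge e^{E\ln\psi'(G)}=\sqrt N.$$
Put $t=u/(2R\sqrt N)$, so that $t^2<u/(2R^2)<1/2$. Let $x=-R(tG+\sqrt{1-t^2}Z)$. Then $x\sim\gamma$ and $E(2xM+M^2)\le0$. Furthermore, $t^2/(1-t^2)<u/(2R^2-2u)<\lambda N$. By the entropy power inequality,
$$I(x;M)=-\tfrac12\ln(1-t^2)<\tfrac12\ln(1+\lambda N)\le I(M;\sqrt\lambda M+Z).$$
Now (2) gives $c_0<c_1$.

For part 2, fix $0<r<R$, and let $\mu$ be uniform on $\{r-\delta\le|m|\le r\}$. By (3), $c_0\le\ln2$. As $\delta\to0$, we have $\lambda\to1/(R^2-r^2)$ and $D(\mu_\lambda\|\mu)\to0$. Conditioning on the sign of $M$ bounds the mutual information in $c_1$ by $\ln2+\frac12\ln(1+\lambda\delta^2)$. Meanwhile $c_{\rm iso}\to-\frac12\ln(1-r^2/R^2)$. Choose $r$ close to $R$, and then $\delta$ small. ∎

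## 4 On the Progress Rate under the Success Rule

Let $\varphi$ and $Q$ be the standard normal density and upper tail. Put
$$\kappa(s)=E(sZ-s^2/2)_+=s\varphi(s/2)-\tfrac12s^2Q(s/2).$$
This classical function has a unique maximum $\kappa$ at $s_*\approx1.224$ [14]. Setting its derivative to zero gives
$$\varphi(s_*/2)=s_*Q(s_*/2),\qquad\kappa=\tfrac12s_*^2Q(s_*/2).\tag{8}$$
For comparison, we first restate the known isotropic bound in the form we need.

**Theorem 3** (cf. [10, 14]). Suppose that the direction of each mutation is uniform and independent of its length and of the past. For every choice of lengths and every fixed $\varepsilon\in(0,1)$, w.h.p. $T_\varepsilon\ge(1-o(1))\,n\ln(1/\varepsilon)/\kappa$.

**Proof.** The relative decrease of $|\xi_t|^2$ is $\Delta_t=\frac2n(sY-s^2/2)_+$. Here $s$ is the length times $\sqrt n/|\xi_t|$, and $Y=\sqrt n\,U$ with $U$ as in Theorem 2. We have $Y\to Z$ in law, $EY^4\le3$, and $(sY-s^2/2)_+\le\frac12Y^2\mathbf 1_{Y\ge s/2}$. Hence $\sup_sE(sY-s^2/2)_+\to\kappa$ and $E\Delta_t^2\le3/n^2$.

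Over $\tau n$ generations, Chebyshev's and Markov's inequalities give $\sum\Delta_t\le2\kappa\tau+o(1)$ and $\sum\Delta_t^2=o(1)$ w.h.p. Thus $\ln(R/|\xi_{\lfloor\tau n\rfloor}|)\le\kappa\tau+o(1)$. ∎

We now define *skewed mutation*. Fix $0<\rho\le1/2$, and put $\bar\rho=\sqrt{1-\rho^2}$. Let $G$ be a standard normal vector and $\iota$ an independent uniform index. Set
$$m=\bar\rho\,G/\sqrt n-\rho\,(e_\iota-\mathbf 1/n),\tag{9}$$
where $e_\iota$ is a coordinate vector and $\mathbf 1=(1,\dots,1)$. This is a Gaussian vector plus a random vertex of a centred regular simplex, so $Em=0$. Fix $\beta\ge1$, and use rule (1) with
$$p=Q(s_*/2)+\kappa/\beta,\qquad\sigma_0=s_*R/\sqrt n.\tag{10}$$
For large $\beta$, the target is close to the classical value $0.27$.

The idea is that selection gives the coordinates of the parent a positive third moment, which in turn raises the expected gain. We prove this by the differential equation method (cf. [6]).

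Put $z=\sqrt n\,\xi/|\xi|$ and $s=\sqrt n\,\sigma/|\xi|$. Write $\langle f\rangle=\frac1n\sum_if(z_i)$, so that $\langle z^2\rangle=1$. Call a state *good* if $\langle z^8\rangle\le200$ and $s\in\mathcal I$. Here $\mathcal I\subset[1,2]$ is an interval around $s_*$, chosen below and depending only on $\beta$.

We stop the process at the first state that is not good, or after $\tau_0n$ generations for an arbitrary constant $\tau_0$. Mutations with $|m|>2$ have probability $e^{-\Omega(n)}$, so we may treat them as rejected.

On the time scale $\tau=t/n$, we write $\dot F=b$ if $F(\tau)-F(0)-\int_0^\tau b\to0$ in probability, uniformly up to and including the stopping time. We will use the following consequence of variation of constants:

(∗) If $F(0)=o(1)$ and $\dot F=-\alpha F+e$, where $0<c\le\alpha\le C$ and $|e|\le E_0$, then $|F|\le E_0/c+o(1)$.

Given the state, let $W=-z\cdot G/\sqrt n$, which is standard normal and independent of $\iota$. Put
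$$Y=-z\cdot m=\rho(z_\iota-\langle z\rangle)+\bar\rho W,$$
$$A=\{Y\ge s/2\},\qquad P=\Pr(A),\qquad g=E(sY-s^2/2)_+.$$

**Lemma 5.** We have $(\ln|\xi|)^{\boldsymbol\cdot}=-g$ and $(\ln s)^{\boldsymbol\cdot}=\beta(P-p)+g$. For every polynomial $f$ of degree at most eight,
$$\begin{aligned}\langle f\rangle^{\boldsymbol\cdot}={}&E[f(z_\iota-s\rho)-f(z_\iota);A]+s\rho P\langle f'\rangle\\&+\big(g-s\bar\rho E[W;A]\big)\langle zf'\rangle+\tfrac12s^2\bar\rho^2P\langle f''\rangle.\end{aligned}\tag{11}$$

**Proof.** We have $|z+sm|^2=n-2sY+s^2|m|^2$, so success means $Y\ge s|m|^2/2$. The variable $Y$ has a bounded density and is bounded in $L^8$. Also, $\big||m|^2-1\big|\le n^{-1/2}\ln n$ except with probability $o(1/n)$. So success differs from $A$ on an event of probability $O(n^{-1/2}\ln n)$. Expanding the logarithm shows that the increments of $\ln|\xi|$ and $\ln s$, multiplied by $n$, have the stated means up to $o(1)$ and bounded second moments.

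It remains to treat $f(z)=z^k$ with $k\le8$. In a good state, $\max_i|z_i|=O(n^{1/8})$. Hence $\langle z^{12}\rangle=O(n^{1/2})$ and $\langle z^{14}\rangle=O(n^{3/4})$. Taylor expansion about $z-s\rho e_\iota$ gives
$$\begin{aligned}\sum_i\big(f(z_i+sm_i)-f(z_i)\big)={}&f(z_\iota-s\rho)-f(z_\iota)+s\rho\langle f'\rangle\\&+s\bar\rho X+\tfrac12s^2\bar\rho^2\langle f''\rangle+\mathcal R,\end{aligned}$$
where $X=\sum_if'(z_i)G_i/\sqrt n$. The remainder $\mathcal R$ collects the change of the derivatives at coordinate $\iota$, the fluctuation of the quadratic term, and the higher terms. Its $L^2$ norm is $O(n^{-1/2}(1+\langle z^{12}\rangle)^{1/2})=O(n^{-1/4})$.

Renormalizing an accepted offspring multiplies its $k$-th moment by
$$1+\tfrac kn\big(sY-s^2|m|^2/2\big)+O\big((1+Y^2)/n^2\big)=1+O(n^{-1/2}).$$
The displayed sum has $L^2$ norm $O(n^{3/8})$. So renormalization adds $\langle zf'\rangle(sY-s^2/2)$ to it, up to $o(1)$ in $L^2$.

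By Hölder's inequality, replacing success by $A$ changes the expectation by $o(1)$. Indeed, $f(z_\iota-s\rho)-f(z_\iota)$ is bounded in $L^{8/7}$, while $\|X\|_{10}=O(n^{3/8})$ and $\frac38<\frac9{10}\cdot\frac12$. As $E[X\mid W,\iota]=-W\langle zf'\rangle$, we obtain the right side of (11).

All increments have conditional second moment $O(n^{-5/4})$. By Doob's inequality, the martingale parts vanish uniformly over $\tau_0n$ generations. ∎

From now on, the constants in $O(\cdot)$ depend only on $\beta$, and not on $\rho$ or $\tau_0$. Since $\rho$ is fixed as $n\to\infty$, terms that are $o(1)$ are absorbed into powers of $\rho$.

**Lemma 6.** If $\rho$ is small enough in terms of $\beta$, then w.h.p. all states up to time $\tau_0n$ are good and satisfy
$$g=\kappa\Big(1+\frac{s_*^2\rho^6}{18}(1-e^{-3\kappa\tau})\Big)+O(\rho^7).$$

**Proof.** Initially, every $\langle z^k\rangle$ converges in probability to the Gaussian moment. For $f(z)=z$, the first two terms of (11) cancel, and Gronwall's inequality gives $\langle z\rangle=o(1)$. We may therefore drop $\langle z\rangle$ from $Y$.

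Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials, and put $H_k=\langle\mathrm{He}_k\rangle$. Then $H_1=o(1)$ and $H_2=0$. Abbreviate $\varphi=\varphi(s/2)$ and $Q=Q(s/2)$.

*Step 1: expansion in $\rho$.* For $\chi(y)=\mathbf 1_{y\ge s/2}$ or $\chi(y)=(sy-s^2/2)_+$, Mehler's formula gives, for $1\le j\le7$,
$$E\chi(\rho x+\bar\rho W)=\sum_{k<j}\frac{\rho^k}{k!}\mathrm{He}_k(x)E[\chi(Z)\mathrm{He}_k(Z)]+O\big(\rho^j(1+|x|^j)\big).$$
The remainder bound holds because every derivative of positive order of $(b,w)\mapsto E\chi(b+wW)$ is bounded for $\sqrt3/2\le w\le1$. Averaging over the coordinates with $j=7$ yields
$$P=Q+O\Big(\sum_{k=3}^6\rho^k|H_k|+\rho^7\Big),\tag{12}$$
$$g=\kappa(s)+\frac{s^2\varphi}{12}\rho^3H_3+O\Big(\sum_{k=4}^6\rho^k|H_k|+\rho^7\Big).\tag{13}$$
In particular, $P=Q+O(\rho^3)$ and $g=\kappa(s)+O(\rho^3)$. For $\pi(x)=\Pr(\rho x+\bar\rho W\ge s/2)$, the case $j=3$ gives
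$$\pi(x)-P=\rho\varphi x+\tfrac14\rho^2s\varphi(x^2-1)+O\big(\rho^3(1+|x|^3)\big).\tag{14}$$
Since $E[Y;A]=g/s+sP/2=\varphi+O(\rho^3)$, we also have
$$\bar\rho E[W;A]=E[Y;A]-\rho\langle z\pi\rangle=\bar\rho^2\varphi+O(\rho^3).\tag{15}$$

*Step 2: the moments stay nearly Gaussian.* If $f$ has degree at most six, then by (14) the first line of (11) equals
$$-s\rho\langle(\pi-P)f'\rangle+\tfrac12s^2\rho^2\langle\pi f''\rangle+O(\rho^3)=-s\rho^2\varphi\langle zf'\rangle+\tfrac12s^2\rho^2Q\langle f''\rangle+O(\rho^3).$$
Adding the second line and using (15), we get
$$\langle f\rangle^{\boldsymbol\cdot}=\tfrac12s^2Q\langle f''-zf'\rangle+O(\rho^3).$$
For degree eight, the same holds with error $O(\rho)$, because the first line of (11) is $O(\rho)$.

Now $\mathrm{He}_k''-z\mathrm{He}_k'=-k\mathrm{He}_k$. By (∗), $H_k=O(\rho^3)$ for $3\le k\le6$, and $H_8=O(\rho)$. Consequently $\langle z^8\rangle=105+O(\rho)$.

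*Step 3: the step size stays nearly optimal.* By (12), (13) and Step 2,
$$(\ln s)^{\boldsymbol\cdot}=F(s)+O(\rho^6),\qquad F(s)=\beta(Q(s/2)-p)+\kappa(s).$$
We have $F(s_*)=0$ by (10), and $F'(s_*)=-\beta\varphi(s_*/2)/2<0$. Choose $\mathcal I$ so that $-F(s)/\ln(s/s_*)$ lies between two positive constants on it. By (∗), $s=s_*+O(\rho^6)$. For small $\rho$, the state at the stopping time is therefore good w.h.p., so the process does not stop early.

*Step 4: the third moment.* For $f(z)=z^3$, Eq. (11) reads
$$\dot H_3=-3s\rho\langle(\pi-P)z^2\rangle+3s^2\rho^2\langle\pi z\rangle-s^3\rho^3P+3\big(g-s\bar\rho E[W;A]\big)H_3.$$
By (14) and Step 2,
$$\langle(\pi-P)z^2\rangle=\tfrac12\rho^2s\varphi+O(\rho^3),\qquad\langle\pi z\rangle=\rho\varphi+O(\rho^2).$$
By (8) and Step 3, the first three terms sum to $\rho^3(\frac32s^2\varphi-s^3Q)+O(\rho^4)=s_*\kappa\rho^3+O(\rho^4)$. By (8) and (15), the coefficient of $H_3$ is $-3\kappa+O(\rho^2)$. Hence
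$$\dot H_3=-3\kappa H_3+s_*\kappa\rho^3+O(\rho^4).$$
Applying (∗) to the difference from the exact solution gives
$$H_3=\tfrac13s_*\rho^3(1-e^{-3\kappa\tau})+O(\rho^4).$$
Finally, $\kappa(s)=\kappa+O(\rho^{12})$ because $\kappa'(s_*)=0$, and $s_*^2\varphi(s_*/2)/12=s_*\kappa/6$ by (8). Substituting into (13) proves the lemma. ∎

**Theorem 4.** For every $\beta\ge1$ there are $\rho_0,C>0$ with the following property. Let $0<\rho\le\rho_0$. Run the (1+1)-ES from a uniformly random start with mutation (9) and rule (1), (10). For every fixed $\tau>0$, w.h.p.
$$\left|\ln\frac R{|\xi_{\lfloor\tau n\rfloor}|}-\kappa\tau-\frac{s_*^2\rho^6}{18}\Big(\kappa\tau-\frac{1-e^{-3\kappa\tau}}3\Big)\right|\le C\rho^7\tau.$$
For every fixed $\varepsilon\in(0,1/2]$, w.h.p.
$$T_\varepsilon\le\Big(1-\frac{\rho^6}{30}\Big)\frac{n\ln(1/\varepsilon)}\kappa.$$

**Proof.** The first claim follows by integrating Lemma 6 and using Lemma 5.

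For the second, choose $\tau$ with $\kappa\tau=(1-\rho^6/30)\ln(1/\varepsilon)$. Then $\kappa\tau\ge2/3$, so $\kappa\tau-\frac13\ge\kappa\tau/2$. Since $s_*>1.2$, the first claim gives, w.h.p.,
$$\ln(R/|\xi_{\lfloor\tau n\rfloor}|)\ge\kappa\tau\big(1+\rho^6/25-C\rho^7/\kappa\big).$$
This exceeds $\ln(1/\varepsilon)$ when $\rho_0$ is small enough, independently of $\varepsilon$. ∎

By Theorem 3, no isotropic mutation matches this bound, even if its step size is chosen with exact knowledge of the distance to the optimum.

## 5 Conclusion

From a uniformly random start, non-isotropic mutation can make the (1+1)-ES faster on the sphere function with high probability. With a fixed step size, the hypercube gains an exponential factor over its isotropic version, and we determined both exponents. With a tuned success rule, a skewed mutation gains a small constant factor over all isotropic mutations at any fixed precision $\varepsilon\le1/2$. In both cases, selection makes the empirical distribution of the parent's coordinates non-Gaussian.

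We have not determined the expected time for product mutation, which rare runs may dominate. The best progress rate over all fixed mutation distributions also remains open, as does the question whether a centrally symmetric one can exceed $\kappa$.
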